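# Higher-order least squares beyond rejection: bounding the causal error of a coefficient that passes the check

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order least squares (HOLS) check can reject the causal interpretation of a single regression coefficient. We ask how wrong a coefficient can be when it is not rejected. The response mechanism and the hidden confounding are arbitrary, the covariates act linearly on each other, and a few noise distributions are drawn at random. Then the causal error is bounded, uniformly over the mechanisms, by a multiple of the cube root of the HOLS discrepancy. This exponent is sharp. It improves to one if the covariate has no children among the regressors, and it improves to one for every covariate if the HOLS weight is replaced by the leverage. The largest errors that can pass are accordingly of order $n^{-1/6}$ and $n^{-1/2}$. For smooth acyclic models that are nonlinear throughout, we show that generically the HOLS equation alone forces the effect to be linear for each unit, with least squares returning its average slope.

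## 1 Introduction

A goodness of fit test is designed to reject, but conclusions are drawn from the parts of a model that survive it. The HOLS check of Schultheiss, Bühlmann and Yuan (2024), henceforth SBY, is used in this way. It compares two estimates of one regression coefficient, and the coefficient is read causally if they agree.

SBY prove that, in linear structural equation models (SEMs), covariates outside the Markov boundary of the hidden variables pass the check. The converse is argued informally in their Sections 3.2 and 4.3. Their simulation suggests that it is delicate. Two coefficients have biases that differ by a factor of two, yet one is detected with $10^3$ observations and the other needs $10^5$. We therefore ask how large the causal error can be for a given discrepancy between the two estimates.

The closest converse is due to Entner et al. (2012). In linear non-Gaussian models and under faithfulness, they show that independence of two regression residuals implies consistency of the estimated effect. Wang and Drton (2023) use higher moments of residuals in linear models with generic parameters. Tramontano et al. (2025) and Nath and Yuan (2026) obtain effects, or finite sets of candidates, from cumulants when a bounded number of confounders acts linearly. For nonlinear models, Schultheiss and Bühlmann (2024) derive a conditional independence from causal well-specification and use it as a proxy, without proving the converse. None of these results bounds the error of least squares under nonlinear confounding.

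No such bound can hold for all distributions, since Gaussian confounding is invisible. We allow worst-case mechanisms and randomize the noise. This follows the idea of smoothed analysis (Spielman and Teng, 2004) and the measure-theoretic view of faithfulness in Meek (1995) and Uhler et al. (2013). Garrabrant (2021) and Mayer (2024) characterize the conditional independences that hold for all laws of independent noise variables. Section 3 asks a similar question about one moment equation.

### 1.1 Our contribution

Theorem 1 bounds the causal error by the cube root of the HOLS discrepancy. Its constant does not depend on the response mechanism or on the number of hidden variables, and it depends on the covariates' graph only through the number of children of the covariate. Feedback is allowed and faithfulness is not assumed. The cube root is sharp, and it accounts for the gap in the simulation of SBY.

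The same theorem shows that weighting by the leverage gives a linear bound. This weight is familiar from fourth-order blind identification (Cardoso, 1989) and from the jackknife in regression (Hinkley, 1977). Chen et al. (2026) use a squared-norm weight to detect confounding. What is new here is the bound for each coefficient.

Theorem 2 allows nonlinear relations among the covariates. It turns the heuristic in Section 4.3 of SBY into a theorem, with one necessary change: the slope may vary between units.

### 1.2 Outline

Section 2 gives the error bounds and Section 3 treats fully nonlinear models. Section 4 describes models in which the checks are passed. Section 5 discusses limitations, and Appendix A contains the proofs.

### 1.3 Notation

We regress $Y$ on $\mathbf R=(\mathbf C,\mathbf X)\in\mathbb R^r$, where $\mathbf X\in\mathbb R^p$ and $\mathbf C$ contains the intercept. The subscript $j$ refers to the position of $X_j$, and $\mathbf e_j$ is the corresponding unit vector. Let
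$$\boldsymbol\Sigma=\mathbb E[\mathbf R\mathbf R^\top],\qquad \boldsymbol\beta^{OLS}=\boldsymbol\Sigma^{-1}\mathbb E[\mathbf RY],\qquad \tilde{\mathcal E}=Y-\mathbf R^\top\boldsymbol\beta^{OLS}.$$
A residual is always that of a linear least squares projection. Let $Z_j$ be the residual of $X_j$ on the other regressors. Its rescaled version and the leverage are
$$\check Z_j=Z_j/\mathbb E[Z_j^2]=\mathbf e_j^\top\boldsymbol\Sigma^{-1}\mathbf R,\qquad L=\mathbf R^\top\boldsymbol\Sigma^{-1}\mathbf R .$$
The HOLS parameter satisfies $\beta_j^{HOLS}-\beta_j^{OLS}=\mathbb E[Z_j^3\tilde{\mathcal E}]/\mathbb E[Z_j^4]$. We study the two discrepancies
$$T_j=\mathbb E[\check Z_j^3\tilde{\mathcal E}]=\frac{\mathbb E[Z_j^4]}{\mathbb E[Z_j^2]^3}\big(\beta_j^{HOLS}-\beta_j^{OLS}\big),\qquad S_j=\mathbb E[\check Z_jL\tilde{\mathcal E}].$$
Thus $T_j=0$ is the local null hypothesis of SBY. Hats denote plug-in estimates from $n$ i.i.d. observations.

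## 2 Bounding the causal error

### 2.1 A single regressor as a first case

Let $X\leftarrow A+\Psi$ and $Y\leftarrow\beta X+B$, where the hidden pair $(A,B)$ is independent of $\Psi$. Write $b=\beta^{OLS}-\beta$. Additivity of cumulants gives
$$\mathbb E[Z^3\tilde{\mathcal E}]=\operatorname{cum}(A,A,A,B)-b\operatorname{cum}_4(A)-b\operatorname{cum}_4(\Psi).$$
Keep the variance of $\Psi$ fixed, and draw its fourth cumulant uniformly from an interval of length one. Then $|b|\le 2|\mathbb E[Z^3\tilde{\mathcal E}]|/\eta$ with probability at least $1-\eta$, whatever the law of $(A,B)$. A large bias can hide only if it is tuned to the noise.

For a nonlinear response this argument breaks down, because $\beta^{OLS}$ depends on the whole law of $\Psi$. Instead, we regard moments as polynomials in that law and evaluate them at signed measures for which $\mathbb E[Z^2]=0$. There the numerator of the discrepancy factors, and one factor controls the causal error.

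### 2.2 Multivariate regression

Consider the model
$$\mathbf C\leftarrow c(\mathbf H),\qquad \mathbf X\leftarrow\boldsymbol\Theta\mathbf X+a(\mathbf H)+\boldsymbol\Psi,\qquad Y\leftarrow g(\mathbf X,\mathbf H),\tag{1}$$
where $\mathbf H,\Psi_1,\dots,\Psi_p$ are independent. The functions $c,a,g$ are measurable, and $\mathbf H$ is an arbitrary hidden random element that includes the noise of $Y$. The matrix $\boldsymbol\Theta=(\theta_{k,l})$ has zero diagonal and $\mathbf I-\boldsymbol\Theta$ is invertible.

Non-descendants of $X_j$ can be placed in $\mathbf C$, so they may be discrete and act nonlinearly. If all other regressors are of this kind, the only structural restriction is that $X_j$ has an additive noise component of its own.

Let $\mathbf u=(\mathbf I-\boldsymbol\Theta)\mathbf e_j$. Its support $J$ consists of $j$ and the children of $j$, with $u_j=1$ and $u_k=-\theta_{k,j}$ otherwise.

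Fix a centered law $\lambda$ with variance $\sigma_0^2>0$ and finite fourth moment. Fix distinct numbers $\ell_0,\dots,\ell_K$ with $K\ge4$, and let $\lambda_i$ be $\lambda$ shifted by $\ell_i$.

**(A1)** For $k\in J$, $\Psi_k\sim\sum_{i=0}^Kw_{k,i}\lambda_i$. The weights are drawn once, with joint density at most $M$ relative to the uniform law on the product of simplices. Nothing else in (1) depends on them.

**(A2)** $\mathbf R$ and $Y$ have finite fourth moments, $\boldsymbol\Sigma$ is invertible, and $\mathbb E[a_k(\mathbf H)^2]\le M$ for $k\in J$.

Expectations are taken given the weights. Let $D_k(i)$ be the mean of $Y$ under the intervention that replaces the law of $\Psi_k$ by $\lambda_i$. For $i\ne i'$,
$$\tau_k=\frac{D_k(i)-D_k(i')}{\ell_i-\ell_{i'}}$$
is the total effect per unit of shifting the equation of $X_k$. Shifting $\boldsymbol\Psi$ along $\mathbf u$ changes $X_j$ and no other covariate. We therefore define the direct effect as the total effect minus the mediated ones:
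$$\beta_j=\sum_{k\in J}u_k\tau_k .\tag{2}$$
If $g(\mathbf x,\mathbf h)=g_0(\mathbf h)+\sum_kg_k(\mathbf h)x_k$, then $\beta_j=\mathbb E[g_j(\mathbf H)]$. In a linear SEM it is the usual causal coefficient. In general (2) depends on the pairs $(i,i')$, and the next result holds for all choices simultaneously.

**Theorem 1.** Assume model (1) with (A1) and (A2), and let $\eta>0$. There is a constant $\kappa$, depending only on $\eta,M,|J|,\lambda$ and $\ell_0,\dots,\ell_K$, such that with probability at least $1-\eta$ over the weights,
$$|\beta_j^{OLS}-\beta_j|\le\kappa\,\big(\operatorname{Var}(Y)\,|T_j|\big)^{1/3},\tag{3}$$
$$|\beta_j^{OLS}-\beta_j|\le\kappa\,|T_j|\sum_{k\in J}u_k^{-2},\tag{4}$$
$$|\beta_j^{OLS}-\beta_j|\le\kappa\,|S_j|.\tag{5}$$

Without children, the sum in (4) equals one. The loss in (3) is thus caused by weak edges from $X_j$ to other covariates. The leverage statistic has no such loss.

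For one regressor with an intercept, $S_j$ is a positive multiple of $T_j$, so both extend the same univariate check. There is also a familiar interpretation of $S_j$. The leave-one-out formula and the normal equations give
$$n\sum_{i=1}^n\big(\hat\beta_j^{OLS}-\hat\beta_j^{OLS,(-i)}\big)=\frac1n\sum_{i=1}^n\frac{\hat{\check z}_{ij}\,\hat L_i\,\hat\epsilon_i}{1-\hat L_i/n}\ \xrightarrow{\ \mathbb P\ }\ S_j ,$$
where $\hat\epsilon_i$ are the fitted residuals. Hence (5) bounds the causal error by a multiple of the limit of $n$ times the jackknife estimate of bias.

### 2.3 Sample estimates

**(A3)** For all weights, $r\le M$, $\mathbb E[\|\mathbf R\|_2^8+Y^8]\le M$, and the eigenvalues of $\boldsymbol\Sigma$ are at least $1/M$.

**Corollary 1.** Uniformly over all models (1) satisfying (A1)–(A3), with probability taken over weights and data,
$$|\hat\beta_j^{OLS}-\beta_j|=\mathcal O_p\big(|\hat T_j|^{1/3}+n^{-1/6}\big),\qquad |\hat\beta_j^{OLS}-\beta_j|=\mathcal O_p\big(|\hat S_j|+n^{-1/2}\big).$$
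If $J=\{j\}$, the second statement also holds with $\hat T_j$ in place of $\hat S_j$.

Here $\mathcal O_p$ means that the ratio of the two sides is asymptotically tight. Suppose, for instance, that a check accepts only when $|\hat S_j|\le cn^{-1/2}$. The probability that it accepts a coefficient with error above $tn^{-1/2}$ is then uniformly small for large $t$ and $n$. Since $\hat S_j$ is a smooth function of sample moments, the delta method supplies its standard error.

### 2.4 The cube root is sharp

Take $\mathbf C=1$, $H\sim\mathcal N(0,1)$ and
$$X_1\leftarrow\Psi_1,\qquad X_2\leftarrow\theta X_1+H+\Psi_2,\qquad Y\leftarrow H .$$
Let $G$ be the centered version of $H+\Psi_2$, with variance $v$. Then
$$\tilde{\mathcal E}=H-\frac Gv,\qquad \check Z_1=\frac{\Psi_1-\mathbb E\Psi_1}{\operatorname{Var}\Psi_1}-\frac{\theta G}{v},\qquad \mathbb E[G^3\tilde{\mathcal E}]=-\frac{\operatorname{cum}_4(\Psi_2)}v .$$
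As $\Psi_1$ is independent of $(G,\tilde{\mathcal E})$ and $\beta_1=0$,
$$\beta_1^{OLS}-\beta_1=-\frac\theta v,\qquad T_1=\frac{\theta^3\operatorname{cum}_4(\Psi_2)}{v^4},\qquad S_1=\frac{\theta\operatorname{cum}_4(\Psi_2)}{v^3}.$$
Letting $\theta\to0$ shows that neither the exponent $1/3$ in (3) nor the power of $u_k$ in (4) can be improved.

The rate in Corollary 1 is sharp as well. For a given sample of the noise, $\hat T_1$ is a cubic polynomial in $\theta$. With finite eighth moments, its coefficients are $\sqrt n$-consistent for those of $T_1$. For $\theta=o(n^{-1/6})$, therefore, $\sqrt n\,\hat T_1$ differs by $o_p(1)$ from its value at $\theta=0$.

The same calculation applies to the simulation in Section 4.2 of SBY, where $X_2\to X_4$ has weight $1/2$ and $X_4$ is directly confounded. It gives $T_2=-T_4/8$. This costs a factor of $64$ in sample size before standard errors are taken into account, in line with the factor of about $100$ reported there. In contrast, $S_2=-S_4/2$, which is exactly the ratio of the biases.

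## 3 Nonlinear relations among the covariates

We now let every equation be nonlinear:
$$\mathbf C\leftarrow c(\mathbf H),\qquad X_k\leftarrow f_k(X_1,\dots,X_{k-1},\mathbf H)+\Psi_k,\qquad Y\leftarrow g(\mathbf X,\mathbf H).\tag{6}$$
The noise variables $H_1,\dots,H_d,\Psi_1,\dots,\Psi_p$ are real and independent. Hidden mediators and observed descendants of $Y$ are covered after substituting equations. Write $\partial_jg$ for the derivative in $x_j$.

**(B1)** The functions $c,f_k,g$ are Borel. For each $\mathbf h$, $f_k(\cdot,\mathbf h)$ is $C^1$ and $g(\cdot,\mathbf h)$ is $C^2$.

**(B2)** The functions $c,f_k,g,\partial_jg$ are bounded by polynomials. No nontrivial linear combination of the entries of $c$ vanishes almost everywhere.

Let $\mathcal P$ be the set of product laws of the noise with positive densities and all moments finite. Fix $N\ge4r-2$. A statement holds for *almost every noise law* if it holds for Lebesgue-almost all weights, means and variances when each noise variable is a mixture of $N$ Gaussians.

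**Theorem 2.** Assume model (6) with (B1) and (B2). Exactly one of the following holds.

1. $T_j\ne0$ for almost every noise law.
2. $T_j=0$ for every law in $\mathcal P$. In this case $g(\mathbf x,\mathbf h)$ is affine in $x_j$ for almost every $\mathbf h$, and
$$\beta_j^{OLS}=\mathbb E[\partial_jg(\mathbf X,\mathbf H)]\quad\text{for every law in }\mathcal P.\tag{7}$$

The same dichotomy holds for $S_j$, with conclusion (7) in the second case.

The mechanisms need not be generic, and the rest of the regression may be misspecified. The Gaussian mixtures only serve to define a measure. In the first case, take any $\mu\in\mathcal P$ and any $\mu^*\in\mathcal P$ with $T_j\neq0$, and mix their marginals in proportions $1-t$ and $t$. Then $(\det\boldsymbol\Sigma)^4T_j$ is a nonzero polynomial in $t$, so the check is passed for only finitely many $t$.

Two examples show the limits of the statement.

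- Let $X_1,X_2$ be independent and $Y\leftarrow X_1X_2$. Then $T_1=0$ by Theorem 3 below. So passing does not imply a constant slope, even for generic noise, and the average in (7) is needed.
- Let $X\leftarrow\mathbb 1\{H>0\}\Psi$ and $Y\leftarrow HX$. Then $\mathbb E[Y\mid X]=X\,\mathbb E[H\mid H>0]$, so both checks are passed on all of $\mathcal P$. But the average slope is $\mathbb E[H]$. So the additive noise in (6) cannot simply be dropped.

## 4 Specific models

### 4.1 Block structure

The second case of Theorem 2 occurs when the misspecified part of the model separates from $X_j$.

**Theorem 3.** Split the noise into independent groups $\mathbf N_A$ and $\mathbf N_B$. Suppose the span of the regressors has a basis $(\mathbf R_A,\mathbf R_B)$ such that:

- $\mathbf R_A$ is a function of $\mathbf N_A$;
- $\mathbf R_B$ is a function of $\mathbf N_B$, contains the intercept, and lies in the span of the regressors other than $X_j$;
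- $Y=b_0(\mathbf N_B)+\mathbf b(\mathbf N_B)^\top\mathbf R_A$.

If the variables involved have finite fourth moments, then $T_j=0$. If in addition $\mathbf b$ is constant, then $S_j=0$.

This extends the block argument of SBY to nonlinear confounding and varying slopes. It also shows that the leverage check remains a partial check, although its weight involves all regressors.

### 4.2 Linear structural equation model

Let $\mathbf C=1$ and
$$\mathbf X\leftarrow\boldsymbol\Theta\mathbf X+\boldsymbol\Lambda\mathbf H+\boldsymbol\Psi,\qquad Y\leftarrow\boldsymbol\beta^\top\mathbf X+\boldsymbol\alpha^\top\mathbf H,$$
with $\boldsymbol\Theta$ strictly lower triangular and all noise variables independent. Form the bipartite graph that joins $k$ and $H_i$ when $\Lambda_{k,i}\ne0$.

**Theorem 4.** If no $H_i$ with $\alpha_i\ne0$ is connected to $J$ in this graph, then $T_j$, $S_j$ and $\beta_j^{OLS}-\beta_j$ vanish on $\mathcal P$. Otherwise, all three are nonzero for almost every noise law.

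Thus, for every choice of edge weights, both checks generically accept exactly the unbiased coefficients.

## 5 Discussion

Unless the mechanisms are tuned to the noise, passing the HOLS check limits the causal error of a coefficient. The guarantee is of order $n^{-1/2}$ when the other regressors precede the covariate, and only $n^{-1/6}$ when they include its children. Weighting by the leverage restores $n^{-1/2}$.

The results have limitations. The constant $\kappa$ comes from a compactness argument and may be large, so Theorem 1 gives rates and not ready-to-use confidence intervals. Theorem 2 has no rate, and we do not know whether (3) and (5) extend uniformly to model (6). Finally, $\hat S_j$ does not dominate HOLS. Its variance can grow with the number of regressors, and it can react to varying slopes that cause no bias.

## A Proofs

### A.1 Proof of Theorem 1

For a polynomial $F$, let $\|F\|$ be its largest absolute coefficient. We use one standard lemma.

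**Lemma 1.** Fix the number of variables, a bound on the degree, and a compact convex set with nonempty interior. Let $\mathbf m$ be uniform on this set.

(i) There is $c>0$ such that $\|F_1F_2\|\ge c\|F_1\|\|F_2\|$ for all $F_1,F_2$.

(ii) For each $\eta'>0$ there is $c>0$ such that $\mathbb P(|F(\mathbf m)|<c\|F\|)\le\eta'$ for all $F$.

*Proof.* For (i), $\|F_1F_2\|$ is continuous and positive on a product of compact unit spheres. If (ii) failed, there would be $F_n$ of norm one with $\mathbb P(|F_n(\mathbf m)|<1/n)>\eta'$. A limit point would be a nonzero polynomial whose zero set has positive measure. ∎

Below, $\lesssim$ hides constants with the dependence allowed for $\kappa$. We use $3|J|+1$ events, each failing with probability at most $\eta'=\eta/(M(3|J|+1))$ under independent uniform weights. By (A1), they hold together with probability at least $1-\eta$.

Put $\mathbf U=(\mathbf I-\boldsymbol\Theta)\mathbf X=a(\mathbf H)+\boldsymbol\Psi$. Let $b_k$ be the coefficient of $U_k$ in the regression of $Y$ on $(\mathbf C,\mathbf U)$. Then $\beta_j^{OLS}=\sum_ku_kb_k$, so
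$$|\beta_j^{OLS}-\beta_j|\le\sum_{k\in J}|u_k|B_k,\qquad B_k=\max_{i\ne i'}|b_k-\tau_k|.\tag{8}$$
Moreover, $\check Z_j$ is the element of the span of the regressors with $\mathbb E[\check Z_j\mathbf C]=\mathbf 0$ and $\mathbb E[\check Z_j\mathbf U]=\mathbf u$.

**Step 1: factorization.** Fix $k\in J$ and the weights of all other noise variables. For $t\le4$, the $t$-th moment of $\lambda_i$ is a monic polynomial of degree $t$ in $\ell_i$. Hence the raw moments $m_1,\dots,m_4$ of $\Psi_k$ can be completed to affine coordinates $m_1,\dots,m_K$ on its simplex of weights. The expectation of any fixed integrable function of the noise is affine in these coordinates.

Let $\mathbf R'=(\mathbf C,\mathbf U_{-k})$. Let $A$ be the residual of $a_k(\mathbf H)$ on $\mathbf R'$, and $s=\mathbb E[A^2]\le M$. The pair $(\mathbf R',A)$ is independent of $\Psi_k$. So the residual of $U_k$ on $\mathbf R'$ and its variance are
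$$G=A+\Psi_k-m_1,\qquad \rho=s+m_2-m_1^2,$$
and $\sigma_0^2\le\rho\lesssim1$ on the simplex.

Let $W$ be the residual of $Y$ on $\mathbf R'$, and $P=\mathbb E[GY]$. Orthogonal decomposition gives
$$b_k=\frac P\rho,\qquad \tilde{\mathcal E}=W-\frac{PG}\rho,\qquad L=L'+\frac{G^2}\rho,\qquad \check Z_j=Z'+\frac{\phi\,G}\rho .$$
Here $L'$ is the leverage of $\mathbf R'$. The variable $Z'$ lies in the span of $\mathbf R'$ and is determined by $\mathbb E[Z'\mathbf R']=(\mathbf 0,\mathbf u_{-k})$. Finally, $\phi=u_k-\mathbb E[Z'a_k(\mathbf H)]$. None of $L',Z',\phi$ depends on $\mathbf m$. Consequently,
$$\rho^4T_j=\mathbb E\big[(\rho Z'+\phi G)^3(\rho W-PG)\big],$$
$$\rho^3S_j=\mathbb E\big[(\rho Z'+\phi G)(\rho L'+G^2)(\rho W-PG)\big]$$
are polynomials in $\mathbf m$ of degree at most ten.

Write $F^\circ$ for the result of substituting $m_2=m_1^2-s$ in a polynomial $F$. Then $\|F^\circ\|\lesssim\|F\|$ and $\rho^\circ=0$, so
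$$(\rho^4T_j)^\circ=-\phi^3P^\circ\,\mathbb E[G^4]^\circ,\qquad(\rho^3S_j)^\circ=-\phi\,P^\circ\,\mathbb E[G^4]^\circ .$$
The monomial $m_4$ has coefficient one in $\mathbb E[G^4]^\circ$. Lemma 1(i) yields
$$|\phi|^3\|P^\circ\|\lesssim\|\rho^4T_j\|,\qquad|\phi|\,\|P^\circ\|\lesssim\|\rho^3S_j\|.\tag{9}$$

**Step 2: $P^\circ$ controls the causal error.** Write
$$\mathbb E[Y]=y_0+\sum_{t=1}^Ky_tm_t,\qquad\mathbb E[(A+\Psi_k)Y]=q_0+\sum_{t=1}^Kq_tm_t .$$
Since $P=\mathbb E[(A+\Psi_k)Y]-m_1\mathbb E[Y]$,
$$P^\circ=(q_0-sq_2)+(q_1-y_0+sy_2)m_1+(q_2-y_1)m_1^2-y_2m_1^3+\sum_{t\ge3}(q_t-y_tm_1)m_t .$$
Therefore each of
$$y_t\ (t\ge2),\qquad q_t\ (t\ge3),\qquad q_2-y_1,\qquad q_1-y_0,\qquad q_0-sy_1$$
is $\lesssim\|P^\circ\|$ in absolute value. Now
$$P-y_1\rho=(q_0-sy_1)+(q_1-y_0)m_1+(q_2-y_1)m_2+\sum_{t\ge3}q_tm_t-m_1\sum_{t\ge2}y_tm_t,$$
so $|b_k-y_1|\lesssim\|P^\circ\|$.

At vertex $i$ of the simplex, $m_1=\ell_i$ and $\mathbb E[Y]=D_k(i)$. Hence $|D_k(i)-y_0-y_1\ell_i|\lesssim\|P^\circ\|$, which gives $|\tau_k-y_1|\lesssim\|P^\circ\|$. Thus
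$$B_k\lesssim\|P^\circ\|.\tag{10}$$

**Step 3: $\phi$ is rarely much smaller than $u_k$.** Let $I=J\setminus\{k\}$. If $I$ is empty, then $\phi=u_k$.

Otherwise, let $\boldsymbol\Gamma$ be the moment matrix of the residuals of $a_J(\mathbf H)$ on $(\mathbf C,\mathbf U_{J^c})$. It does not depend on any weights, and its entries are bounded by $M$. With $\mathbf Q=\boldsymbol\Gamma_{I,I}+\operatorname{diag}(\operatorname{Var}\Psi_l:l\in I)$,
$$\phi=u_k-\mathbf u_I^\top\mathbf Q^{-1}\boldsymbol\Gamma_{I,k}.$$
So $\phi\det\mathbf Q$ is a polynomial of degree at most $2|I|$ in the moments of the $\Psi_l$, $l\in I$. The product of all their second moments has coefficient $u_k$, because it occurs in no entry of the adjugate of $\mathbf Q$. As $0<\det\mathbf Q\lesssim1$, Lemma 1(ii) gives $|\phi|\gtrsim|u_k|$ with probability at least $1-\eta'$.

**Step 4: conclusion.** Apply Lemma 1(ii) conditionally on the other weights. Each of the bounds $\|\rho^4T_j\|\lesssim|T_j|$ and $\|\rho^3S_j\|\lesssim|S_j|$, with right-hand sides evaluated at the drawn weights, has probability at least $1-\eta'$. With (9), (10) and Step 3,
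$$|u_k|^3B_k\lesssim|T_j|,\qquad|u_k|B_k\lesssim|S_j|\qquad(k\in J).$$
By (8), this proves (4) and (5).

The last event is that all weights exceed a small constant. We have $|b_k|\le\operatorname{Var}(Y)^{1/2}/\sigma_0$ and $\sum_iw_{k,i}(D_k(i)-\mathbb EY)^2\le\operatorname{Var}(Y)$. On that event, therefore, $B_k^2\lesssim\operatorname{Var}(Y)$. The identity $|u_k|B_k=(|u_k|^3B_k\cdot B_k^2)^{1/3}$ proves (3). ∎

#### A.1.1 Proof of Corollary 1

By Chebyshev's inequality, all sample moments up to order four have error $\mathcal O_p(n^{-1/2})$, uniformly under (A3). The quantities $\beta_j^{OLS},T_j,S_j$ are Lipschitz functions of these moments on a neighbourhood of the range allowed by (A3). Their estimates thus have the same order of error. Apply Theorem 1, using $|T_j|^{1/3}\le|\hat T_j|^{1/3}+|\hat T_j-T_j|^{1/3}$. ∎

### A.2 Proof of Theorem 2

We first treat finitely supported noise. A *grid* is a product of finite sets, one per noise variable. We require at least five points for each $\Psi_k$, and that the entries of $c$ be linearly independent on the grid. A *positive law* is a product law that charges every grid point. Under a positive law, $\boldsymbol\Sigma$ is positive definite.

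We state three supporting lemmata.

**Lemma 2.** Suppose that $T_j=0$ for all positive laws on a grid, or that $S_j=0$ for all of them. Then there is a function $b$ on the grid such that $\beta_j^{OLS}=\mathbb E[b(\mathbf H,\boldsymbol\Psi)]$ for all positive laws.

**Lemma 3.** Fix the finite sets for $\mathbf H$. Suppose the hypothesis of Lemma 2 holds for every choice of the sets for $\boldsymbol\Psi$. Then $b(\mathbf H,\boldsymbol\Psi)=\partial_jg(\mathbf X,\mathbf H)$ on each such grid. In the case of $T_j$, also $\partial_j^2g(\cdot,\mathbf h)\equiv0$ for each grid value $\mathbf h$.

**Lemma 4.** Let $F$ be a polynomial of degree at most $N$ in the expectations of finitely many polynomially bounded Borel functions of the noise. For each noise variable, draw an infinite sequence of standard normal points, all independently. The following are equivalent:

(i) $F=0$ on a set of Gaussian mixture parameters of positive measure.

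(ii) $F=0$ on $\mathcal P$.

(iii) Almost surely, $F=0$ for all product laws whose marginals are finitely supported on the respective sequences.

To deduce the theorem, note that $(\det\boldsymbol\Sigma)^4T_j$ and $(\det\boldsymbol\Sigma)^3S_j$ are polynomials in moments, of degrees $4r-2$ and $3r-1$. Lemma 4 gives the dichotomy.

In the second case, (iii) holds. Almost surely the sequences are dense, and all sufficiently long initial segments form grids. By continuity in $\boldsymbol\psi$, the identity extends to arbitrary finite supports for $\boldsymbol\Psi$. So Lemma 3 applies, and
$$\det\boldsymbol\Sigma\cdot\big(\beta_j^{OLS}-\mathbb E[\partial_jg(\mathbf X,\mathbf H)]\big)$$
vanishes for the positive laws on these grids. By continuity it vanishes for all product laws on them. It is a polynomial of degree $r+1\le N$ in expectations, so Lemma 4 gives (7).

The first grid value $\mathbf h$ is standard normal. In the case of $T_j$, Lemma 3 therefore gives $\partial_j^2g(\cdot,\mathbf h)\equiv0$ for almost every $\mathbf h$. ∎

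#### A.2.1 Proof of Lemma 2

Parametrize each marginal by affine coordinates. For $\Psi_k$, use its raw moments $m_{k,1},m_{k,2},\dots$; there are at least four. Every expectation is a polynomial that is affine in the coordinates of each marginal. The hypothesis is then an identity of rational functions.

Fix an irreducible real polynomial $\pi$. We show that $\pi$ does not divide the reduced denominator of $\beta_j^{OLS}$. Let $\mathbb K$ be the fraction field of the polynomial ring modulo $\pi$. A bar denotes reduction to $\mathbb K$, and expectations are extended $\mathbb K$-linearly. If a coordinate does not occur in $\pi$, differentiation in that coordinate preserves the ideal $(\pi)$ and defines a derivation of $\mathbb K$.

**Step 1: poles are simple.** For positive definite $\boldsymbol\Sigma_0$ and symmetric $\boldsymbol\Sigma_1$, simultaneous diagonalization gives
$$(\boldsymbol\Sigma_0+t\boldsymbol\Sigma_1)^{-1}=\sum_i\frac{\mathbf v_i\mathbf v_i^\top}{1+t\delta_i}.\tag{11}$$
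Suppose $\pi^2$ divided the reduced denominator of an entry of $\boldsymbol\Sigma^{-1}$. Choose a coordinate occurring in $\pi$, and fix the others at generic values from the open set of positive laws. Then $\pi$ remains nonconstant and coprime to the numerator. The entry would have a multiple complex pole along this line, contrary to (11).

Hence $\mathbf N=\overline{\pi\boldsymbol\Sigma^{-1}}$ is well defined. It is symmetric, and $\bar{\boldsymbol\Sigma}\mathbf N=\mathbf 0$.

**Step 2: the kernel of $\bar{\boldsymbol\Sigma}$.** Let $k$ be the largest index such that a moment of $\Psi_k$ occurs in $\pi$, with $k=0$ if there is none. Let $\boldsymbol\Sigma_l$ be the moment matrix of $(\mathbf C,X_1,\dots,X_l)$. It does not involve $\Psi_{l+1},\dots,\Psi_p$, and its determinant is a nonzero polynomial. For $l\ge1$, it involves $\Psi_l$ only through $m_{l,1}$ and $m_{l,2}$, and
$$\partial\boldsymbol\Sigma_l/\partial m_{l,2}=\mathbf e_l\mathbf e_l^\top .$$

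Take $\boldsymbol\nu\ne\mathbf 0$ in the kernel of $\bar{\boldsymbol\Sigma}$. Let $l$ be the last index whose $X_l$-entry $\nu_l$ is nonzero, with $l=0$ if there is none. We claim that $l=k$.

Dropping trailing zeros, we have $\bar{\boldsymbol\Sigma}_l\boldsymbol\nu=\mathbf 0$. So $\pi$ divides $\det\boldsymbol\Sigma_l$, and $k\le l$. If $k<l$, we may differentiate $\boldsymbol\nu^\top\bar{\boldsymbol\Sigma}_l\boldsymbol\nu=0$ in $m_{l,2}$. The terms containing the derivative of $\boldsymbol\nu$ vanish, leaving $\nu_l^2=0$. This contradiction proves the claim.

If $k=0$ or the kernel is trivial, row $j$ of $\mathbf N$ is zero. Then $\beta_j^{OLS}$ has no pole at $\pi$.

Otherwise, every nonzero kernel vector has $\nu_k\ne0$, so the kernel is a line. Normalize $\nu_k=1$ and put $G=\boldsymbol\nu^\top\mathbf R$.

**Step 3: $\bar{\mathbb E}[G^4]\ne0$.** Since $\pi$ divides $\det\boldsymbol\Sigma_k$, it does not involve $m_{k,4}$. Let $\partial$ be the corresponding derivation. Differentiating $\bar{\boldsymbol\Sigma}_k\boldsymbol\nu=\mathbf 0$ gives $\bar{\boldsymbol\Sigma}_k\partial\boldsymbol\nu=\mathbf 0$, and $\partial\nu_k=0$.

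The matrix $\bar{\boldsymbol\Sigma}_{k-1}$ is invertible, because $\pi$ involves a moment of $\Psi_k$. Hence $\partial\boldsymbol\nu=\mathbf 0$. Now $G$ equals $\Psi_k$ plus a function of $(\mathbf H,\Psi_1,\dots,\Psi_{k-1})$ whose values are annihilated by $\partial$. Thus $\partial\,\bar{\mathbb E}[G^4]=1$.

**Step 4: there is no pole.** We have $\mathbf N=\gamma\boldsymbol\nu\boldsymbol\nu^\top$ for some $\gamma\in\mathbb K$. Put $P=\bar{\mathbb E}[GY]$. The variables $\pi\check Z_j$, $\pi L$ and $\pi\tilde{\mathcal E}$ reduce to $\gamma\nu_jG$, $\gamma G^2$ and $-\gamma PG$. Therefore
$$\overline{\pi\beta_j^{OLS}}=\gamma\nu_jP,\qquad\overline{\pi^4T_j}=-\gamma^4\nu_j^3P\,\bar{\mathbb E}[G^4],\qquad\overline{\pi^3S_j}=-\gamma^3\nu_jP\,\bar{\mathbb E}[G^4].$$
Either hypothesis forces $\gamma\nu_jP=0$. So $\beta_j^{OLS}$ has no pole at $\pi$.

As $\pi$ was arbitrary, $\beta_j^{OLS}$ is a polynomial. Vary one marginal along a line through a positive law. Both $\boldsymbol\Sigma$ and $\mathbb E[\mathbf RY]$ are affine along this line, so (11) shows that $\beta_j^{OLS}$ grows at most linearly. It is therefore affine in each marginal. Such a function is the expectation of its values at the point masses, and these values define $b$. ∎

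#### A.2.2 Proof of Lemma 3

**Step 1: conditioning on $\mathbf H$.** Fix a positive law for $\boldsymbol\Psi$, and let the law of $\mathbf H$ tend to the point mass at $\mathbf h$ through positive laws.

The projection of $X_k$ on $\mathbf C$ is a weighted least squares fit to the fixed function $\mathbb E[X_k\mid\mathbf H=\cdot\,]$ on a finite set. By Cramer's rule and the Cauchy–Binet formula, its coefficient vector is a convex combination of finitely many exact fits. It therefore stays bounded. Its weighted squared error tends to zero, by comparison with a constant fit. So its value at $\mathbf h$ tends to $\mathbb E[X_k\mid\mathbf H=\mathbf h]$. The same holds for $Y$.

It follows that all joint moments of the residuals of $(\mathbf X,Y)$ on $\mathbf C$ converge to the central moments given $\mathbf H=\mathbf h$. By partial regression, $\beta_j^{OLS}$ and $T_j$ converge to their counterparts $\beta_j^{\mathbf h}$ and $T_j^{\mathbf h}$ for the regression on $(1,\mathbf X)$ given $\mathbf H=\mathbf h$. Hence
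$$\beta_j^{\mathbf h}=\mathbb E[b(\mathbf h,\boldsymbol\Psi)],$$
and $T_j^{\mathbf h}=0$ in the case of $T_j$. By continuity, both identities hold whenever no $\Psi_k$ is constant.

**Step 2: identifying $b$.** Given $\mathbf h$, the map $\boldsymbol\psi\mapsto\mathbf x(\boldsymbol\psi)$ is a $C^1$ bijection of $\mathbb R^p$ with unit triangular Jacobian $\boldsymbol\omega$.

Fix a grid value $\boldsymbol\psi$ and add the points $\psi_k+\varepsilon$ to the grid. This leaves the old values of $b$ unchanged, since both representations give $\beta_j^{OLS}$ for the positive laws on the old grid.

Let $\Psi_k$ equal $\psi_k+\varepsilon$ with probability $t$ and $\psi_k$ otherwise. Let $\boldsymbol\Delta$ have columns $\mathbf x(\boldsymbol\psi+\varepsilon\mathbf e_k)-\mathbf x(\boldsymbol\psi)$, and let $\boldsymbol\delta$ collect the corresponding increments of $Y$. The matrix $\boldsymbol\Delta$ is triangular with diagonal $\varepsilon$. As $t\to0$,
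$$\operatorname{Cov}(\mathbf X)/t\to\boldsymbol\Delta\boldsymbol\Delta^\top,\qquad\operatorname{Cov}(\mathbf X,Y)/t\to\boldsymbol\Delta\boldsymbol\delta .$$
Thus $b(\mathbf h,\boldsymbol\psi)=(\boldsymbol\Delta^{-\top}\boldsymbol\delta)_j$ for every $\varepsilon\neq0$. As $\varepsilon\to0$, we have $\boldsymbol\Delta/\varepsilon\to\boldsymbol\omega$ and $\boldsymbol\delta/\varepsilon\to\boldsymbol\omega^\top\nabla g$. So $b=\partial_jg$.

**Step 3: linearity.** Fix any $\boldsymbol\psi\in\mathbb R^p$ and take $\boldsymbol\Psi=\boldsymbol\psi+\varepsilon\boldsymbol\xi$. The $\xi_k$ are independent and finitely supported, with mean zero, variance one and moments $\mu_{k,t}$.

The identity $T_j^{\mathbf h}=0$ is preserved if we subtract the tangent plane of $g$ from $Y$, divide the result by $\varepsilon^2$, and replace $\mathbf X$ by $(\mathbf X-\mathbf x(\boldsymbol\psi))/\varepsilon$. Letting $\varepsilon\to0$, it holds for the regressors $\boldsymbol\omega\boldsymbol\xi$ and the response $\frac12\boldsymbol\xi^\top\mathbf Q\boldsymbol\xi$, where $\mathbf Q=\boldsymbol\omega^\top\nabla^2g\,\boldsymbol\omega$.

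In this limit, $\check Z_j=\mathbf v^\top\boldsymbol\xi$ with $\mathbf v=\boldsymbol\omega^{-1}\mathbf e_j$, and
$$\tilde{\mathcal E}=\sum_{k<l}Q_{kl}\xi_k\xi_l+\frac12\sum_kQ_{kk}(\xi_k^2-1-\mu_{k,3}\xi_k).$$
Expanding $\mathbb E[\check Z_j^3\tilde{\mathcal E}]=0$ gives
$$3\sum_k\mu_{k,3}v_k^2\sum_{l\ne k}Q_{kl}v_l+\frac12\sum_kQ_{kk}v_k^3\,(\mu_{k,5}-\mu_{k,3}-\mu_{k,3}\mu_{k,4})=0 .$$
Laws with six atoms realize an open set of values $(\mu_{k,3},\mu_{k,4},\mu_{k,5})$. Varying the fifth moments gives $Q_{kk}v_k=0$. Varying the third moments then gives $v_k\sum_{l\ne k}Q_{kl}v_l=0$. Hence $\partial_j^2g=\mathbf v^\top\mathbf Q\mathbf v=0$. ∎

#### A.2.3 Proof of Lemma 4

For a product law $\mu$, write $F(\mu)=\int\Phi\,d\mu^{\otimes N}$ with polynomially bounded $\Phi$. We may symmetrize $\Phi$ separately in the $N$ copies of each noise variable. If $\Phi=0$ almost everywhere, then (ii) holds, and (ii) implies (i).

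Suppose each marginal is a mixture of $N$ components. Then $F$ is a polynomial in the mixture weights, homogeneous of degree $N$ in the weights of each marginal. The coefficient of the product of all weights is a positive multiple of the integral of $\Phi$ against the product of all components. If $F$ vanishes for all weights, so does this integral.

Under (i), $F$ vanishes for all Gaussian mixtures, because it is real analytic in their parameters. Taking unit variances, the convolution of $\Phi$ with the standard Gaussian density is identically zero. Completeness of the Gaussian location family gives $\Phi=0$ almost everywhere.

Under (iii), take as components the point masses at the first $N$ points of each sequence. Then $\Phi$ vanishes almost surely at a standard Gaussian array, and hence almost everywhere.

Finally, assume (ii). Almost surely, every point in the product of the sequences is a Lebesgue point of all the functions whose expectations enter $F$. Convolve a law as in (iii) with $\mathcal N(\mathbf 0,\varepsilon^2\mathbf I)$. The result lies in $\mathcal P$, and the expectations converge as $\varepsilon\to0$. This proves (iii). ∎

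### A.3 Proof of Theorem 3

Center $\mathbf R_A$, absorbing the change into $b_0$. The two blocks are then orthogonal. Since $\check Z_j$ is orthogonal to $\mathbf R_B$, it is a linear form in $\mathbf R_A$. With $\tilde b_0$ the residual of $b_0$ on $\mathbf R_B$,
$$\tilde{\mathcal E}=\tilde b_0+(\mathbf b-\mathbb E\mathbf b)^\top\mathbf R_A .$$
Thus $\mathbb E[\tilde{\mathcal E}\mid\mathbf N_A]=0$, and $T_j=0$.

The leverage splits as $L_A+L_B$, and $\mathbb E[\check Z_jL_A\tilde{\mathcal E}]=0$ for the same reason. If $\mathbf b$ is constant, then $\mathbb E[\check Z_jL_B\tilde{\mathcal E}]=\mathbb E[\check Z_j]\,\mathbb E[L_B\tilde b_0]=0$. ∎

### A.4 Proof of Theorem 4

Let $\mathbf U=(\mathbf I-\boldsymbol\Theta)\mathbf X$. Let $\mathbf N_A$ and $\mathbf R_A$ collect the noise variables and the $U_k$ in the graph components that meet $J$. The remaining $U_k$ do not involve the regressor $X_j$, and together with the intercept they form $\mathbf R_B$. Under the stated condition, Theorem 3 applies with constant $\mathbf b$. So $T_j=S_j=0$, and (7) gives $\beta_j^{OLS}=\beta_j$.

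Now suppose the condition fails. Let $\mathbf D$ and $\mathbf E$ be the diagonal covariance matrices of $\boldsymbol\Psi$ and $\mathbf H$. For small $\mathbf E$,
$$\beta_j^{OLS}-\beta_j=\mathbf u^\top(\mathbf D+\boldsymbol\Lambda\mathbf E\boldsymbol\Lambda^\top)^{-1}\boldsymbol\Lambda\mathbf E\boldsymbol\alpha=\sum_{t\ge0}(-1)^t\,\mathbf u^\top(\mathbf D^{-1}\boldsymbol\Lambda\mathbf E\boldsymbol\Lambda^\top)^t\,\mathbf D^{-1}\boldsymbol\Lambda\mathbf E\boldsymbol\alpha .$$
This power series in the entries of $\mathbf D^{-1}$ and $\mathbf E$ sums over walks from $J$ to the support of $\boldsymbol\alpha$. Each monomial records the vertices visited.

A shortest such walk is an induced path that meets $J$ only at its start. No other walk has the same monomial, so that monomial has a nonzero coefficient. The bias is therefore not identically zero on $\mathcal P$, and by Lemma 4 it is nonzero for almost every noise law. This excludes the second case of Theorem 2 for both $T_j$ and $S_j$. ∎
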